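# A Dichotomy for the Problem of Packing Arborescences with Root Constraints at the Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Label the root arcs of a digraph by elements of a fixed finite set. Let each vertex specify, by a rule from a fixed list, which sets of labels may cover it, given the labels that can reach it. Matroid-based and reachability-based packings of arborescences correspond to particular rules. We classify all lists of rules. The existence problem for matroid-restricted packings is either polynomial or NP-complete, and the minimum weight problem with non-negative weights is either polynomial or NP-hard. Both boundaries are given by explicit, decidable conditions. Although the rules are arbitrary, every case on the polynomial side is governed by matroids and reduces to matroid-based matroid-restricted packing.

## 1 Introduction

Let $D=(V+s,A)$ be a loopless digraph in which no arc enters $s$. For $X\subseteq V$, write $\partial(X)$ for the set of arcs entering $X$, and $\partial_s(X)$ for those among them with tail $s$, the *root arcs*. A *packing* is a set of arc-disjoint arborescences rooted at $s$, not necessarily spanning. By splitting them at $s$, we assume that each has exactly one root arc.

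Throughout, $\mathcal M_2=(A,r_2)$ is a direct sum of matroids on the sets $\partial(v)$, $v\in V$, given by a rank oracle. Let $\mathcal M_1=(\partial(V),r_1)$ be another matroid. A packing is

- *$\mathcal M_2$-restricted* if its arc set is independent in $\mathcal M_2$;
- *$\mathcal M_1$-based* if, for every $v\in V$, the root arcs of the arborescences containing $v$ form a base of $\mathcal M_1$.

The characterization below is due to Cs. Király and Szigeti [11], and the weighted algorithm to Szigeti and Tanigawa [17, Theorem 3.2]; see also [12].

**Theorem 1.1.** *An $\mathcal M_1$-based $\mathcal M_2$-restricted packing exists if and only if*

$$r_1(F)+r_2(\partial(X)-F)\ge r_1(\partial(V))\qquad(\emptyset\ne X\subseteq V,\ F\subseteq\partial_s(X)).\tag{1}$$

*If it exists, then one of minimum weight can be found in polynomial time.*

Many extensions of Edmonds' theorem [3] change the condition on the roots that cover a vertex. We determine how far such changes can go.

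Fix a finite set $S$ of *labels*. A *rule* $\mathcal F$ assigns to every $L\subseteq S$ an arbitrary family $\mathcal F(L)\subseteq 2^L$. Fix also a set $\Gamma$ of rules. An *instance* consists of $D$, $\mathcal M_2$, a labelling $\pi:\partial(V)\to S$, and a rule $\mathcal F_v\in\Gamma$ for every $v\in V$. Let $L(v)$ be the set of labels of the root arcs through which $v$ is reachable in $D$.

An arborescence and all its arcs inherit the label of its root arc. A packing is *feasible* if it is $\mathcal M_2$-restricted and, for every $v\in V$, the arborescences containing $v$ have distinct labels whose set $Z(v)$ belongs to $\mathcal F_v(L(v))$. The problem PACK($\Gamma$) asks whether a feasible packing exists. The problem MINPACK($\Gamma$) asks for one of minimum weight, given non-negative arc weights.

The known models correspond to the following choices of $\mathcal F(L)$, where $\mathcal M$ is a matroid on $S$:

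- $\{S\}$ if $L=S$, and the empty family otherwise (Edmonds [3]);
- $\{L\}$ (Kamiyama, Katoh and Takizawa [9]);
- the bases of $\mathcal M$ contained in $L$ (Durand de Gevigney, Nguyen and Szigeti [2]);
- the bases of $\mathcal M|L$ (Cs. Király [10]; with $\mathcal M_2$ and weights, [11, 17]).

With several rules one can also express Steiner vertices and unequal demands. A rule is *consistent* if $\mathcal F(L_0)=\mathcal F(L)\cap 2^{L_0}$ whenever $L_0\subseteq L$ and the right-hand side is non-empty. The four rules above are consistent. So is every rule that selects, among the members of a set system contained in $L$, those maximizing a given function.

Our first criterion is as follows. A *state* is a triple $p=(\mathcal F,L,R)$, with $\mathcal F\in\Gamma$ and $R\subseteq L\subseteq S$, such that

$$\mathcal F_p:=\{Z\in\mathcal F(L):Z\subseteq R\}$$

is non-empty. Put $L_p:=L$, $R_p:=R$ and $E_p:=\bigcup\mathcal F_p$. We call $\Gamma$ *tame* if one can choose, for every state $p$, a matroid $\mathcal M_p=(S,r_p)$, of rank $k_p$ say, whose bases all belong to $\mathcal F_p$, so that the following hold.

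- **(T1)** If $L_p\subseteq L_q$ and $E_p\subseteq R_q$, then every base of $\mathcal M_p$ spans $E_p$ in $\mathcal M_q$.
- **(T2)** If $p=(\mathcal F,L,R)$ and $Z\in\mathcal F_p$, then either $k_{(\mathcal F,L,Z)}=0$, in which case $Z$ is called *idle*, or $r_p(Z-z)\ge k_p-1$ for all $z\in Z$.
- **(T3)** If $L_p=L_q$ and $R_p=R_q$, then $\mathcal M_p=\mathcal M_q$ or $r_p(E_q)=0$.

An instance is *plain* if the only effect of $\mathcal M_2$ is to forbid some root arcs. These arcs are called *blocked*. They still count in the definition of $L(v)$.

**Theorem 1.2.** *Let $S$ and $\Gamma$ be fixed. If $\Gamma$ is tame, then PACK($\Gamma$) can be solved, and a feasible packing found if there is one, in polynomial time. Otherwise PACK($\Gamma$) is NP-complete already on plain instances. If $\Gamma$ is not tame and all its rules are consistent, then the problem is NP-complete even when $\mathcal M_2$ is free.*

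For the weighted problem the criterion is simpler. We call $\Gamma$ *matroidal* if the following hold for all $\mathcal F,\mathcal G\in\Gamma$ and $L\subseteq L'\subseteq S$ such that $\mathcal F(L)$ and $\mathcal G(L')$ are non-empty.

- **(W1)** The minimal members of $\mathcal F(L)$ are the bases of a matroid $\mathcal M_{\mathcal F,L}$ on $S$.
- **(W2)** All members of $\mathcal F(L)$ have the same closure in $\mathcal M_{\mathcal G,L'}$.
- **(W3)** If $L=L'$, then this closure has rank zero or $\mathcal M_{\mathcal F,L}=\mathcal M_{\mathcal G,L}$.

**Theorem 1.3.** *Let $S$ and $\Gamma$ be fixed. If $\Gamma$ is matroidal, then MINPACK($\Gamma$) can be solved in polynomial time. Otherwise it is NP-hard, even when $\mathcal M_2$ is free.*

Both criteria can be decided by a finite search. To illustrate them, let $\mathcal H\subseteq 2^S$ be non-empty and consider the single rule $\mathcal F(L)=\mathcal H\cap2^L$. We call the resulting packings *$\mathcal H$-based*. The first corollary is a converse to the algorithmic part of Theorem 1.1.

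**Corollary 1.4.** *For fixed $\mathcal H$ and non-negative weights, a minimum weight $\mathcal H$-based $\mathcal M_2$-restricted packing can be found in polynomial time if the minimal members of $\mathcal H$ are the bases of a matroid. Otherwise the problem is NP-hard, even when $\mathcal M_2$ is free.*

Without weights there are further polynomial cases, already when every vertex asks for two labels.

**Corollary 1.5.** *Let $\mathcal H$ be the non-empty edge set of a fixed simple graph on $S$. The existence of an $\mathcal H$-based $\mathcal M_2$-restricted packing can be decided in polynomial time if the graph has no induced $2K_2$ and no induced path on four vertices. Otherwise the problem is NP-complete, even when $\mathcal M_2$ is free.*

The main step is to build matroids from arbitrary rules. We consider all conditions of the form "$Z(v)$ meets $N$" that a gadget can enforce. Either two of them compete, which encodes satisfiability, or the minimal sets satisfying all attainable conditions are the bases of a matroid. A second reduction shows that every other acceptable set is idle or almost spanning.

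That second reduction adapts the proof by Bérczi and Frank [1] that packing two arborescences with prescribed vertex sets is NP-complete. Treating the strong components one at a time is the method by which Hörsch and Szigeti [8] derive the reachability theorems. The form of our results follows Schaefer's dichotomy [14], although being connected to the root is not a local constraint in his sense. We know of no earlier classification of this kind for arborescence packings. Global conditions, such as requiring every arborescence to be spanning [4] or bounding their total number [7], are outside our model.

Section 2 constructs the matroids and proves the hardness part of Theorem 1.2. Section 3 treats the weighted problem, whose algorithm prepares the more involved one of Section 4. Section 5 contains the corollaries and two further examples.

## 2 Constructing Matroids from Rules

In Sections 2.1–2.3 we prove that $\Gamma$ is tame under the following assumption:

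$$\text{PACK}(\Gamma)\text{ is not NP-hard on plain instances.}\tag{2}$$

The assumption is used only in Lemmas 2.2 and 2.4.

### 2.1 Tests

Let $L\subseteq S$, and let $G$ be an infeasible plain instance with a vertex $g$ such that $L\subseteq L(g)$. The set

$$N=\{x\in L:\ G\text{ becomes feasible when an unblocked root arc }sg\text{ with label }x\text{ is added}\}$$

is called a *test at $L$*. Let $\mathcal N_L\subseteq2^L$ be the family of these sets. For each $L$ and each $N\in\mathcal N_L$ we fix one pair $(G,g)$. The sizes of these gadgets depend only on $\Gamma$.

Let $w$ be a vertex of another plain instance, with $L(w)\subseteq L$. To *attach $N$ to $w$* means to add a new copy of $G$, sharing only $s$, together with the arc $wg$. This changes none of the sets $L(v)$.

A feasible packing of the enlarged instance restricts to a feasible packing of the original one. It must use $wg$, because $G$ is infeasible, and the label of $wg$ lies in $Z(w)\cap N$. Conversely, every feasible packing of the original instance with $Z(w)\cap N\ne\emptyset$ extends. Thus attaching $N$ imposes exactly the condition that $Z(w)$ meets $N$.

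Let $\mathcal F\in\Gamma$, $Y\subseteq L$ and $\mathcal K\subseteq\mathcal N_L$. An *$(\mathcal F,L,Y,\mathcal K)$-vertex* has rule $\mathcal F$, a blocked root arc for each label in $L$, an unblocked root arc for each label in $Y$, and all tests of $\mathcal K$ attached. We say that $Y$ is *$(\mathcal F,L,\mathcal K)$-sufficient* if it contains a member of $\mathcal F(L)$ that meets every test in $\mathcal K$.

**Lemma 2.1.** *Suppose that $Y\subseteq L$ is not $(\mathcal F,L,\mathcal K)$-sufficient, and let $L_0\subseteq L$. Then*

$$\{x\in L_0:\ Y+x\text{ is }(\mathcal F,L,\mathcal K)\text{-sufficient}\}\in\mathcal N_{L_0}.$$

*Proof.* Let $G$ consist of an $(\mathcal F,L,Y,\mathcal K)$-vertex $g$ and its tests. This instance is infeasible. Adding a root arc $sg$ with label $x\in L_0$ makes it feasible precisely when $Y+x$ is sufficient. □

### 2.2 Dominant sets

For a state $p=(\mathcal F,L,R)$, let $\mathcal K_p$ be the family of tests in $\mathcal N_L$ that meet $E_p$. A member of $\mathcal F_p$ is *dominant* for $p$ if it meets every test in $\mathcal K_p$.

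**Lemma 2.2.** *Every state has a dominant set.*

*Proof.* Suppose that $p=(\mathcal F,L,R)$ has none. Take a minimal subfamily $\{N_1,\dots,N_m\}$ of $\mathcal K_p$ such that no member of $\mathcal F_p$ meets all its tests. By the definition of $\mathcal K_p$, we have $m\ge2$. At an $(\mathcal F,L,R,\{N_3,\dots,N_m\})$-vertex $w$, the set $Z(w)$ can meet $N_1$ and can meet $N_2$, but cannot meet both.

We reduce from satisfiability of formulas in which each clause has only positive or only negative literals. This problem is NP-complete [6]. For each variable $i$ take a copy $w_i$ of $w$ with its tests. For each positive clause take an $(\mathcal F,L,\emptyset,\{N_1\})$-vertex, and for each negative clause an $(\mathcal F,L,\emptyset,\{N_2\})$-vertex. Add $|S|$ parallel arcs from $w_i$ to the vertex of every clause containing the variable $i$.

Given a satisfying assignment, let $Z(w_i)$ meet $N_1$ if $i$ is true and $N_2$ if $i$ is false. Each clause vertex copies the set $Z(w_i)$ of a variable that satisfies it. This extends to a feasible packing.

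Conversely, given a feasible packing, declare $i$ true when $Z(w_i)$ meets $N_1$. Every label at a clause vertex comes from one of its variables. Hence a positive clause contains a true variable. A negative clause contains a variable $i$ for which $Z(w_i)$ meets $N_2$, and this variable is false. The reduction contradicts (2). □

**Lemma 2.3.** *The minimal dominant sets of a state $p=(\mathcal F,L,R)$ are the bases of a matroid on $S$.*

*Proof.* Let $B$ be a dominant set of minimum size, let $B'$ be any dominant set, and let $z\in B\setminus B'$. The set $B-z$ is not $(\mathcal F,L,\mathcal K_p)$-sufficient. By Lemma 2.1, the labels that make it sufficient form a test. This test contains $z\in E_p$, so it contains some $y\in B'$.

Thus $B-z+y$ contains a dominant set. By the choice of $B$, it is itself a dominant set of minimum size, and $y\in B'\setminus B$. Repeating the exchange gives a dominant set of minimum size inside $B'$. Therefore all minimal dominant sets have the same size, and the exchange just proved is the base axiom. □

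For the rest of this section, $\mathcal M_p$ denotes this matroid and $\mathrm{cl}_p$ its closure operator. All elements outside $E_p$ are loops. By construction,

$$Y\subseteq R\text{ is }(\mathcal F,L,\mathcal K_p)\text{-sufficient}\iff r_p(Y)=k_p.\tag{3}$$

**Lemma 2.4.** *Let $p=(\mathcal F,L,R)$ be a state, let $\mathcal G\in\Gamma$, and let $Z\in\mathcal G(L)$ with $Z\subseteq R$. If some $a\in Z$ satisfies $a\notin\mathrm{cl}_p(Z-a)$, then $r_p(Z)=k_p$.*

*Proof.* Suppose that $r_p(Z)<k_p$. Take a maximal independent subset $I$ of $Z-a$, extend $I+a$ to a base $B$, and choose $b\in B\setminus(I+a)$. Put

$$Q:=(Z-a)\cup(B-a-b).$$

Then $Q+a+b\subseteq R$ is spanning, while $r_p(Q)=k_p-2$. By (3) and Lemma 2.1 applied to $Q+b$, there is a test $N\in\mathcal N_L$ with $N\cap(Q+a+b)=\{a\}$.

We reduce from the problem of finding arc-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ in a digraph $H$, which is NP-complete [5]. We may assume that the four terminals are distinct, that $t_i$ is reachable from $s_i$, and that each $t_i$ has one entering arc and no leaving arc. Build an instance as follows.

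- Add an arc from $t_1$ to every other vertex of $H$.
- Add an arc from $t_2$ to every vertex of $H$ other than $t_1$ and $t_2$.
- Make $t_1$ a $(\mathcal G,L,Q,\{N\})$-vertex, and every other vertex of $H$ an $(\mathcal F,L,Q,\mathcal K_p)$-vertex.
- Add unblocked root arcs $ss_1$ and $ss_2$ with labels $a$ and $b$, respectively.

Suppose that the two paths exist. Using the new arcs, extend the first to an arborescence with label $a$ covering $V(H)$, and the second to one with label $b$ covering $V(H)-t_1$. Using the root arcs with labels in $Q$, complete the label set of $t_1$ to $Z$ and that of every other vertex of $H$ to $B$. All tests are met, so the instance is feasible.

Conversely, consider a feasible packing. The vertices of $H$ can receive only labels in $Q+a+b$. Hence $t_1$ receives $a$, and by (3) every other vertex of $H$ receives both $a$ and $b$. The only non-root arc entering $t_1$ has label $a$, so $t_1$ does not receive $b$. The path with label $b$ from $s_2$ to $t_2$ therefore lies in $H$.

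This path uses the original arc entering $t_2$, so $a$ enters $t_2$ through $t_1t_2$. Consequently the path with label $a$ from $s_1$ to $t_1$ avoids $t_2$ and also lies in $H$. The two paths are arc-disjoint. The reduction contradicts (2). □

### 2.3 Verifying tameness

**Lemma 2.5.** *The matroids $\mathcal M_p$ satisfy (T1), (T2) and (T3).*

*Proof.* (T1): Let $L_p\subseteq L_q$ and $E_p\subseteq R_q$. Suppose that a base $B$ of $\mathcal M_p$ does not span some $x\in E_p$ in $\mathcal M_q$. Choose a hyperplane $Y$ of $\mathcal M_q|R_q$ that contains $B$ but not $x$. By (3) for $q$ and Lemma 2.1 with $L_0=L_p$, there is a test at $L_p$ that contains $x$ and is disjoint from $Y$. It belongs to $\mathcal K_p$ and misses $B$, although $B$ is dominant.

(T2): Let $p=(\mathcal F,L,R)$, and let $Z\in\mathcal F_p$ be non-idle. We first show that

$$r_p(Z)\ge k_p-1.\tag{4}$$

Let $\mathcal K$ be the family of tests at $L$ that meet $Z$, that is, $\mathcal K=\mathcal K_{(\mathcal F,L,Z)}$. Let $\mathcal Z$ be the family of members of $\mathcal F_p$ that meet every test in $\mathcal K$. Then $Z\in\mathcal Z$. Also $\emptyset\notin\mathcal Z$, since otherwise $\emptyset$ would be dominant for $(\mathcal F,L,Z)$ and $Z$ would be idle.

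Suppose that (4) fails, and fix a base $B$ of $\mathcal M_p$. Among the members of $\mathcal Z$ of rank at most $k_p-2$, choose $Z_1$ minimizing first $|Z_1\setminus B|$ and then $|Z_1|$. Then $Z_1$ is a minimal member of $\mathcal Z$. It is non-empty and not spanning, so by Lemma 2.4 it is not independent. In particular there is some $z_1\in Z_1\setminus B$.

By Lemma 2.1, the labels $x$ for which $Z_1-z_1+x$ is $(\mathcal F,L,\mathcal K)$-sufficient form a test. This test contains $z_1\in E_p$, so it contains some $a\in B$. We obtain $Z_2\in\mathcal Z$ with $Z_2\subseteq Z_1-z_1+a$. As $|Z_2\setminus B|<|Z_1\setminus B|$, we have $r_p(Z_2)\ge k_p-1$. On the other hand, $r_p(Z_2-a)\le r_p(Z_1)\le k_p-2$. Hence $a\in Z_2$, $a\notin\mathrm{cl}_p(Z_2-a)$ and $r_p(Z_2)=k_p-1$. This contradicts Lemma 2.4 and proves (4).

Now suppose that $r_p(Z-z)\le k_p-2$ for some $z\in Z$. By (4), $r_p(Z)=k_p-1$ and $z\notin\mathrm{cl}_p(Z-z)$, again contradicting Lemma 2.4.

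(T3): Let $L_p=L_q$ and $R_p=R_q$, and put $I:=E_p\cap E_q$. Let $B$ be any base of $\mathcal M_p$. By (T1), $B$ spans $I$ in $\mathcal M_q$, where the elements of $B\setminus I$ are loops. Therefore

$$r_p(I)\ge|B\cap I|\ge r_q(B\cap I)=r_q(I).$$

By symmetry, equality holds throughout. In particular $B\cap I$ is independent in $\mathcal M_q$.

Suppose that $r_p(E_q)=r_p(I)$ is positive. Then there is some $a\in B\cap I$, and $a\notin\mathrm{cl}_q(B-a)$. By Lemma 2.4, $B$ contains a base of $\mathcal M_q$. Symmetrically, every base of $\mathcal M_q$ contains a base of $\mathcal M_p$. Hence the two matroids are equal. □

### 2.4 Hardness

*Proof of the hardness part of Theorem 1.2.* On plain instances the problem is in NP. If $\Gamma$ is not tame, then the conclusion of Lemma 2.2 or of Lemma 2.4 fails, since Lemma 2.5 follows from these two conclusions. The reduction in the corresponding proof shows NP-hardness on plain instances.

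Suppose in addition that all rules are consistent. Take an instance produced by that reduction, and let $L_0(v)$ be the set of labels that reach $v$ through unblocked root arcs. We claim that $\mathcal F_v(L(v))$ has a member inside $L_0(v)$, for every $v$.

In the first reduction, we can keep $v$ and obtain a feasible instance by deleting all clauses but one, together with their tests. In the second, we obtain a feasible instance by doubling the arcs of $H$. Neither operation changes $L(v)$ or $L_0(v)$, and the claim follows.

By consistency, $\mathcal F_v(L_0(v))=\mathcal F_v(L(v))\cap2^{L_0(v)}$ for all $v$. Thus deleting the blocked arcs gives an equivalent instance in which $\mathcal M_2$ is free. □

## 3 Minimum Weight Packing: Matroidal Case

### 3.1 Reducing to the matroid-based problem

Both of our algorithms use the following construction. We are given a set $C\subseteq V$ and a matroid $\mathcal M=(S,r)$ of rank $k$, with closure operator $\mathrm{cl}$. Some arcs with both ends in $C$ are declared *inner*. Every other arc $e$ with head in $C$ has an *offer* $O(e)\subseteq S$.

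For $B\subseteq A$, define a digraph $D_B$ on $C+s$ as follows. Keep the inner arcs of $B$. For every other arc $e\in B$ with head $v\in C$ and every $x\in O(e)$, add a root arc $sv$ with label $x$, called a *copy* of $e$. Copies inherit the weight of $e$. Define two matroids $\mathcal M_1'$ and $\mathcal M_2'$:

- a set $F$ of root arcs has rank $r(\pi(F))$ in $\mathcal M_1'$;
- the rank $r_2'$ of a set of arcs in $\mathcal M_2'$ is the $r_2$-rank of the set of their originals.

The matroid $\mathcal M_2'$ is again a direct sum over the heads, and an independent set contains at most one copy of each arc. A *solution of $D_B$* is an $\mathcal M_2'$-restricted packing in which the labels at each vertex of $C$ are distinct and form a base of $\mathcal M$. When $\mathcal M_1'$ has rank $k$, these are exactly the packings of Theorem 1.1.

Suppose that a packing avoiding $C$ has already been built, with label sets $Z^*(u)$, where $Z^*(u)=\emptyset$ for uncovered vertices. Suppose also that $O(e)=\{\pi(e)\}$ for root arcs and $O(uv)\subseteq Z^*(u)$ for the other non-inner arcs. Then a solution of $D_A$ can be *grafted* onto this packing. An arborescence starting with the copy of $uv$ with label $x$ is joined, through $uv$, to the arborescence with label $x$ that contains $u$. Grafting preserves $\mathcal M_2$-restrictedness, because $\mathcal M_2$ is a direct sum.

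**Lemma 3.1.** *Consider a feasible packing of $D$ whose arcs lie in $B$. Suppose that every non-inner arc $e$ with head in $C$ that it uses has its label in $\mathrm{cl}(O(e))$. Then, in $D_B$, for all $v\in X\subseteq C$ and $F\subseteq\partial_s(X)$,*

$$|Z(v)\setminus\mathrm{cl}(\pi(F))|\le r_2'(\partial(X)-F).\tag{5}$$

*Proof.* Let $z\in Z(v)\setminus\mathrm{cl}(\pi(F))$. On the path with label $z$ from $s$ to $v$, let $e_z$ be the last arc that is not an inner arc with both ends in $X$. Its head is in $X$.

If $e_z$ is inner, then it belongs to $\partial(X)-F$. Otherwise $z\in\mathrm{cl}(O(e_z))$, so $O(e_z)\not\subseteq\pi(F)$, and some copy of $e_z$ belongs to $\partial(X)-F$. The arcs $e_z$ are distinct and form an independent set of $\mathcal M_2$. This gives (5). □

### 3.2 Algorithm

*Proof of the algorithmic part of Theorem 1.3.* We may assume that every family $\mathcal F_v(L(v))$ is non-empty. Put two vertices in the same class if they have the same set $L(v)$ and the same matroid $\mathcal M_{\mathcal F_v,L(v)}$. Process the classes in non-decreasing order of $|L(v)|$.

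Let $C$ be the current class, with label set $L$ and matroid $\mathcal M$ of rank $k$. Declare all arcs with both ends in $C$ inner. For the other arcs $e=uv$ with $v\in C$, put

$$O(e):=\begin{cases}\{\pi(e)\}&\text{if }u=s,\\ Z^*(u)&\text{if }L(u)\subsetneq L,\\ \emptyset&\text{if }L(u)=L.\end{cases}$$

If $\mathcal M_1'$ has rank less than $k$, or $D_A$ has no solution, report infeasibility. Otherwise find a minimum weight solution by Theorem 1.1 and graft it. By (W1), each vertex of $C$ receives an acceptable set.

To prove correctness, take any feasible packing of $D$, with arc set $B$. By (W2) and (W3), the hypothesis of Lemma 3.1 holds, whichever sets $Z^*(u)$ were chosen earlier. Each $Z(v)$ with $v\in C$ spans $\mathcal M$, so (5) gives

$$r(\pi(F))+r_2'(\partial(X)-F)\ge k$$

in $D_B$, for all non-empty $X\subseteq C$ and $F\subseteq\partial_s(X)$. Taking $X=C$ and $F=\partial(C)$ shows that the root arcs of $D_B$ have rank $k$. By Theorem 1.1, $D_B$ has a solution, which is also a solution of $D_A$.

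This solution uses at most one copy of each arc. Since the weights are non-negative, its weight is at most that of the arcs of $B$ with head in $C$. Summing over the classes proves optimality. □

The algorithm needs only rank oracles for the matroids $\mathcal M_{\mathcal F_v,L(v)}$. If these are available, then $S$ need not be fixed.

### 3.3 Hardness

*Proof of the hardness part of Theorem 1.3.* Suppose that MINPACK($\Gamma$) is not NP-hard when $\mathcal M_2$ is free. We show that $\Gamma$ is matroidal. Give the blocked arcs of a plain instance weight one and all other arcs weight zero. The instance is feasible exactly when, with the arcs unblocked, there is a feasible packing of weight zero. Hence (2) holds and the results of Section 2 apply.

Let $p=(\mathcal F,L,L)$ be a state. We claim that every member of $\mathcal F(L)$ is dominant. Otherwise some test $N\in\mathcal N_L$ meets one member and misses another. Let $\gamma\ge1$ be the least positive value of $|Z\cap N|$ over $Z\in\mathcal F(L)$.

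Given an undirected graph on $n$ vertices, take an $(\mathcal F,L,L,\emptyset)$-vertex $w_i$ for each of its vertices $i$. For each edge $ij$, take an $(\mathcal F,L,\emptyset,\{N\})$-vertex entered by $|S|$ parallel arcs from each of $w_i$ and $w_j$. Give weight one to the unblocked root arcs that enter some $w_i$ and have their label in $N$. Replace every blocked arc by an unblocked arc of weight $\gamma n+1$. All other arcs have weight zero.

In a feasible packing of weight at most $\gamma n$, the indices $i$ for which $Z(w_i)$ meets $N$ form a vertex cover, and each of them contributes at least $\gamma$ to the weight. Conversely, a vertex cover of size $\tau$ gives a feasible packing of weight $\gamma\tau$, in which every edge vertex copies the label set of an end in the cover. Since minimum vertex cover is NP-hard [6], the claim follows.

The claim and Lemma 2.3 give (W1), with $\mathcal M_{\mathcal F,L}=\mathcal M_p$. Every member of $\mathcal F(L)$ contains a base of $\mathcal M_p$ and is contained in $E_p$. Hence (T1), applied with $q=(\mathcal G,L',L')$, shows that its closure in $\mathcal M_q$ equals that of $E_p$. This is (W2), and (W3) follows from (T3). □

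## 4 Feasible Packing: Tame Case

In this section we fix any choice of matroids $\mathcal M_p$ showing that $\Gamma$ is tame. We write $Z(v)$ for the label sets of an arbitrary feasible packing, and $Z^*(v)$ for those of the packing being built. Two difficulties were absent from Section 3. An acceptable set need not be spanning, and the right matroid for a vertex depends on which labels can actually be delivered to it.

We will need a pair $(X,F)$ violating (1), when one exists. The left-hand side of (1) is a submodular function of $X\cup F\subseteq V\cup\partial(V)$. Indeed, the term of $r_2(\partial(X)-F)$ belonging to a head $v$ is zero on sets not containing $v$, and is non-increasing and submodular on sets containing $v$. Moreover, replacing $F$ by $F\cap\partial_s(X)$ does not increase the value. A violating pair can therefore be found by $|V|$ submodular function minimizations [15].

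### 4.1 Algorithm

Compute the sets $L(v)$, which remain fixed from now on. Then delete the arcs that are loops of $\mathcal M_2$.

The algorithm maintains a set $W$ of *finished* vertices and an $\mathcal M_2$-restricted packing on $W+s$ with $Z^*(w)\in\mathcal F_w(L(w))$ for all $w\in W$. It also maintains a set of *settled* arcs, which includes all arcs from $W+s$ to $V\setminus W$. When an arc $e$ is settled, it receives an offer $O(e)$ and a set $U(e)$ of possible labels. Neither set changes afterwards. Initially $W=\emptyset$, and the settled arcs are the root arcs, with $O(e)=U(e)=\{\pi(e)\}$.

While $W\ne V$, consider the digraph on $V\setminus W$ formed by the unsettled arcs. Choose a strong component $C$ that no arc of this digraph enters. The vertices of $C$ have a common set $L(v)=L$. Put

$$R:=\bigcup\{U(e):e\text{ is settled and has its head in }C\},\qquad p(v):=(\mathcal F_v,L,R)\quad(v\in C).$$

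If some $p(v)$ is not a state, report infeasibility. Otherwise perform one of the following three steps.

**Step 1.** Suppose that an unsettled arc $e=uv$ inside $C$ has $\mathcal M_{p(u)}\ne\mathcal M_{p(v)}$. Settle it with $O(e):=\emptyset$ and $U(e):=E_{p(u)}$.

If Step 1 does not apply, then all the matroids $\mathcal M_{p(v)}$, $v\in C$, equal one matroid $\mathcal M=(S,r)$, of rank $k$ say. Form $D_A$ as in Section 3.1, with the unsettled arcs inside $C$ as the inner arcs. Lemma 4.1 below shows that $\mathcal M_1'$ has rank $k$.

**Step 2.** Suppose that $D_A$ satisfies (1). Find a solution, graft it, and add $C$ to $W$. Settle every unsettled arc $e=uv$ leaving $C$ with $O(e):=Z^*(u)$ and $U(e):=E_{p(u)}$.

**Step 3.** Otherwise find a violating pair $(X,F)$ and choose $u\in X$. If $\emptyset\notin\mathcal F_u(L)$, report infeasibility. If $\emptyset\in\mathcal F_u(L)$, add $u$ to $W$ with $Z^*(u):=\emptyset$. Settle every unsettled arc $e$ leaving $u$ with $O(e):=\emptyset$, and let $U(e)$ be the union of the idle members of $\mathcal F_{p(u)}$.

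Every settled non-root arc $uv$ satisfies $U(uv)\subseteq L(u)\subseteq L(v)$, so $R\subseteq L$ in each iteration.

### 4.2 Correctness

**Lemma 4.1.** *Whenever $D_A$ is formed, $O(e)$ spans $U(e)$ in $\mathcal M$ for every settled arc $e$ with head in $C$. Consequently $\mathcal M_1'$ has rank $k$.*

*Proof.* We first show that the sets $R$ decrease. Suppose that one iteration uses $(C_0,R_0)$ and a later one uses $(C_1,R_1)$, where $C_1\cap C_0\ne\emptyset$. Then

$$C_1\subseteq C_0\quad\text{and}\quad R_1\subseteq R_0.\tag{6}$$

The first inclusion holds because the digraph of unsettled arcs only loses arcs and vertices. For the second, consider an arc $e$ with head in $C_0$. If it was already settled when $C_0$ was chosen, then $U(e)\subseteq R_0$. Otherwise its tail is in $C_0$. It can then be settled only in an iteration whose component contains this tail, and $U(e)$ is contained in the set $R$ of that iteration. Induction on the iterations gives (6).

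Now let $e=uv$ be settled, with $v\in C$, and let $q=p(v)$ be the current state of $v$. Thus $\mathcal M=\mathcal M_q$ and $U(e)\subseteq R_q$. The assertion is trivial for root arcs. If $e$ was settled in Step 2, it follows from (T1).

Suppose that $e$ was settled in Step 3, and let $Z$ be one of the idle sets forming $U(e)$. The matroid of the state $(\mathcal F_u,L(u),Z)$ has the empty set as its base. By (T1), $r_q(Z)=0$. Hence $U(e)$ has rank zero.

Finally, suppose that $e$ was settled in Step 1, when $u$ and $v$ had states $p_0$ and $q_0$. By (T3), a base $B$ of $\mathcal M_{p_0}$ is disjoint from $E_{q_0}$. By (6), $E_q\subseteq E_{q_0}$, so $B$ consists of loops of $\mathcal M_q$. By (T1), $B$ spans $U(e)=E_{p_0}$ in $\mathcal M_q$. Again $U(e)$ has rank zero.

The offers therefore span $R$, which contains a base of $\mathcal M$. □

**Lemma 4.2.** *Suppose that a feasible packing exists, and fix one. Then the algorithm never reports infeasibility. Throughout its run, every settled arc $e$ used by this packing has its label in $U(e)$.*

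*Proof.* The assertion about labels holds initially. Assume that it holds at the start of an iteration. Every path from $s$ enters $C$ through a settled arc, so $Z(v)\subseteq R$ for all $v\in C$. Hence $p(v)$ is a state and $Z(v)\subseteq E_{p(v)}$. Steps 1 and 2 therefore preserve the assertion.

For Step 3 it suffices to prove that $Z:=Z(u)$ is idle, since this also implies $\emptyset\in\mathcal F_u(L)$. Put $t:=r_2'(\partial(X)-F)$, so that

$$r(\pi(F))+t<k.\tag{7}$$

Suppose that $t=0$. As $\mathcal M_2'$ has no loops, $F=\partial(X)$. Then no inner arc enters $X$, and strong connectivity gives $X=C$. Thus $F$ is the set of all root arcs of $D_A$. It has rank $k$ by Lemma 4.1, contradicting (7). Hence $t\ge1$.

By Lemma 4.1 and the induction hypothesis, Lemma 3.1 applies. It shows that at most $t$ elements of $Z$ lie outside $\mathrm{cl}(\pi(F))$. Suppose that $Z$ is not idle. Then $Z\ne\emptyset$, and since $t\ge1$ we can choose $z\in Z$ so that at most $t-1$ elements of $Z-z$ lie outside $\mathrm{cl}(\pi(F))$. By (T2),

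$$k-1\le r(Z-z)\le r(\pi(F))+t-1,$$

which contradicts (7). □

*Proof of the algorithmic part of Theorem 1.2.* Every iteration that does not stop the algorithm settles an arc or finishes a vertex. Hence there are at most $|A|+|V|$ such iterations. Each takes polynomial time, by Theorem 1.1 and the remark on violating pairs. If the algorithm reaches $W=V$, it has built a feasible packing. If it reports infeasibility, then no feasible packing exists, by Lemma 4.2. □

## 5 Special Cases

### 5.1 A single set system

The rule $\mathcal F(L)=\mathcal H\cap2^L$ is consistent. Conditions (T3) and (W3) hold trivially for a single rule.

*Proof of Corollary 1.4.* Condition (W1) for $L=S$ says that the minimal members of $\mathcal H$ are the bases of a matroid $\mathcal M$. Suppose that this holds. Whenever $\mathcal F(L)$ is non-empty, its minimal members are the bases of $\mathcal M$ inside $L$, and these are the bases of a matroid. Every member of $\mathcal F(L)$ is spanning in $\mathcal M_{\mathcal F,L'}$ for all $L'\supseteq L$. So the rule is matroidal. Now apply Theorem 1.3. □

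*Proof of Corollary 1.5.* Let $H$ be the graph. In any choice of matroids showing tameness, all ranks equal two, so no set is idle.

Suppose that $R$ induces $2K_2$ or a path on four vertices, and that the rule is tame. By (T2), no element of $R$ is a loop of the matroid of $(\mathcal F,R,R)$. This matroid has at least two parallel classes, and elements of different classes are adjacent in $H$. Hence the complement of $H[R]$ is disconnected. This is false for both graphs, so Theorem 1.2 gives NP-completeness.

Now suppose that $H$ has neither induced subgraph. For a set $U$ inducing at least one edge, let $E_U$ be the set of non-isolated vertices of $H[U]$. The graph $H[E_U]$ is connected, since it has no induced $2K_2$. A connected graph with at least two vertices and no induced path on four vertices has a disconnected complement [16]. Call the components of the complement of $H[E_U]$ the *parts* of $U$.

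For a set $R$ inducing an edge, start with $U=S$. As long as $E_R$ lies in a single part of $U$, replace $U$ by that part. At the end, $E_R$ is contained in $E_U$ and meets at least two parts. Let $\mathcal M_R$ be the matroid of rank two whose parallel classes are the non-empty intersections of $E_R$ with these parts, all other elements being loops. Use it for every state $(\mathcal F,L,R)$.

The bases of $\mathcal M_R$ are edges of $H[R]$. No end of an edge of $H[R]$ is a loop, so (T2) holds. For (T1), let $E_R\subseteq R'$. Then $E_R\subseteq E_{R'}$, so the process for $R$ follows the process for $R'$ until the latter stops. If both stop there, every base of $\mathcal M_R$ is a base of $\mathcal M_{R'}$. Otherwise $E_R$ lies in one parallel class of $\mathcal M_{R'}$. In both cases (T1) holds, and Theorem 1.2 applies. □

For example, for $\mathcal H=\{ab,ac,ad,bc\}$ the existence problem is polynomial, while the weighted problem is NP-hard.

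### 5.2 Two further examples

*Optional vertices.* Fix a matroid $\mathcal M$ of positive rank on $S$. Let some vertices require a base, and let the others accept either a base or the empty set. For a state with $R$ spanning, choose the matroid whose bases are the bases of $\mathcal M$ inside $R$. For the remaining states we have $E_p=\emptyset$, and we choose the matroid of rank zero. Conditions (T1)–(T3) are immediate, so the existence problem is polynomial. Condition (W2) fails, so the weighted problem is NP-hard.

*Valuations.* Let $f:2^S\to\mathbb R$ be non-decreasing and $M^\natural$-concave, and require $f(Z(v))=f(L(v))$ at every vertex. Matroid rank functions and weighted rank functions are examples. Such a function is submodular, and its maximizers among the subsets of $L$ form a generalized matroid [13]. The minimal maximizers are therefore the bases of a matroid, which is (W1).

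If $Z\subseteq L$ and $f(Z)=f(L)$, then monotonicity and submodularity give $f(Z\cup Y)=f(L\cup Y)$ for all $Y$. Hence, for $L'\supseteq L$, every hyperplane of $\mathcal M_{\mathcal F,L'}$ that contains $Z$ also contains $L$. This is (W2). By Theorem 1.3, the minimum weight problem with non-negative weights is polynomial.
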